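# Hybrid Gradient-Projection Algorithm for Minimization, Equilibrium and Fixed Point Problems That Need Not Have a Common Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng and Wen proved that a hybrid gradient-projection algorithm converges strongly to a common solution of a constrained convex minimization problem, a generalized mixed equilibrium problem and a fixed point problem for a strict pseudocontraction, provided that such a solution exists. We study the same algorithm without this proviso. For steps that tend to positive limits in the stable range, we prove strong convergence to a specified cycle whenever a cycle exists, as it always does on a bounded constraint set. The conditions are scalar: roughly, the ratios of the steps may deviate from their limits by a multiple of the viscosity weight $\alpha_n$, and their common scale by $o(\sqrt{\alpha_n})$. If the ratios are eventually monotone, the conditions are also necessary for convergence on all problems with a bounded constraint set. We obtain a second necessary and sufficient condition for equal vanishing steps, when the steps and weights have bounded variation and the total viscosity is infinite. It admits steps of the same order as $\alpha_n$. The limit then solves the sum of the three problems and is selected by a primal-dual variational inequality.

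## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$ and normal cone $N_C$. For $\theta>0$, a mapping $U:C\to H$ is *$\theta$-inverse strongly monotone* ($\theta$-ism) if
$$\langle Ux-Uy,x-y\rangle\ge\theta\|Ux-Uy\|^2,\qquad\forall x,y\in C. \tag{1.1}$$
A mapping $S:C\to C$ is a *$k$-strict pseudocontraction*, $0\le k<1$, if $I-S$ is $\frac{1-k}{2}$-ism. A *$\rho$-contraction* is a mapping with Lipschitz constant $\rho\in[0,1)$.

For a differentiable convex function $f$, let $\Omega$ be the solution set of
$$\text{minimize }\{f(x):x\in C\}. \tag{1.2}$$
The gradient-projection algorithm for (1.2) converges only weakly in general. Xu obtained norm convergence by adding a viscosity term.

**Theorem 1.1** (see [2, Theorem 5.2]). *Let $\Omega\neq\emptyset$, let $\nabla f$ be $L$-Lipschitz and let $Q:C\to C$ be a contraction. Suppose that $\{\alpha_n\}\subset[0,1]$ and $\{\lambda_n\}$ have bounded variation, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $0<\liminf\lambda_n\le\limsup\lambda_n<2/L$. Then the iterates $x_{n+1}=\alpha_nQx_n+(1-\alpha_n)P_C(x_n-\lambda_n\nabla f(x_n))$ converge strongly to the fixed point of $P_\Omega Q$.*

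The generalized mixed equilibrium problem of Peng and Yao [3] asks for $x\in C$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Fx,y-x\rangle\ge0,\qquad\forall y\in C. \tag{1.3}$$
Its solution set is denoted by GMEP. We assume that $\varphi:C\to\mathbf R$ is convex and lower semicontinuous, and that $\Theta:C\times C\to\mathbf R$ satisfies:

- (H1) $\Theta(x,x)=0$;
- (H2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (H3) $\Theta(\cdot,y)$ is weakly upper semicontinuous;
- (H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

We also assume one of the following:

- (A1) for all $x\in H$ and $r>0$ there is $y\in C$ such that $\Theta(z,y)+\varphi(y)-\varphi(z)+\frac1r\langle y-z,z-x\rangle<0$ for every $z\in C$ outside some bounded set;
- (A2) $C$ is bounded.

By *data* we mean $H,C,\Theta,\varphi$ as above, an $\eta$-ism mapping $F:C\to H$, a convex function $f$ whose gradient is $(1/L)$-ism on $C$, a $k$-strict pseudocontraction $S$, a $\rho$-contraction $Q:C\to C$, and a point $x_0\in C$. The hypothesis on $f$ is the form in which Lipschitz continuity of $\nabla f$ is used in [1]. By the Baillon–Haddad theorem [21], it holds when $f$ is convex on $H$ with $L$-Lipschitz gradient. Put $\Gamma=\operatorname{Fix}(S)\cap\Omega\cap\mathrm{GMEP}$.

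Ceng and Wen [1] introduced the algorithm
$$\begin{aligned}
&\Theta(z_n,y)+\varphi(y)-\varphi(z_n)+\langle Fx_n,y-z_n\rangle+\tfrac1{r_n}\langle y-z_n,z_n-x_n\rangle\ge0,\quad\forall y\in C,\\
&v_n=P_C(z_n-\lambda_n\nabla f(z_n)),\qquad y_n=\alpha_nQx_n+(1-\alpha_n)v_n,\\
&x_{n+1}=\beta_nx_n+\gamma_nv_n+\delta_nSy_n.
\end{aligned}\tag{1.4}$$
Here $r_n,\lambda_n>0$, the other parameters lie in $[0,1]$, and $\beta_n+\gamma_n+\delta_n=1$. We take $\delta_n>0$, which in the next theorem amounts to discarding finitely many steps.

**Theorem 1.2** (see [1, Theorem 3.2]). *Let $C$ be bounded, $\rho<1/2$ and $\Gamma\ne\emptyset$. Suppose that $\lambda_n\le2/L$, $r_n\le2\eta$, and:*

1. *$0<\liminf\lambda_n\le\limsup\lambda_n<2/L$ and $\lambda_{n+1}-\lambda_n\to0$;*
2. *$0<\liminf r_n\le\limsup r_n<2\eta$ and $r_{n+1}-r_n\to0$;*
3. *$(\gamma_n+\delta_n)k\le\gamma_n<(1-2\rho)\delta_n$;*
4. *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
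5. *$0<\liminf\beta_n\le\limsup\beta_n<1$ and $\liminf\delta_n>0$;*
6. *$\gamma_{n+1}/(1-\beta_{n+1})-\gamma_n/(1-\beta_n)\to0$.*

*Then $\{x_n\},\{y_n\},\{z_n\}$ converge strongly to the fixed point of $P_\Gamma Q$.*

The hypothesis $\Gamma\ne\emptyset$ asks three unrelated problems to share a solution, and an arbitrarily small change in the data can destroy it. It is retained in later algorithms for finite families [4, 5]. The techniques of Maingé [6] and of Saejung and Yotkaew [7] remove slow-variation conditions from theorems of this type, but they too compare the iterates with a common solution.

Without a common solution, sequential methods with fixed steps approach cycles [8], which in general have no variational description [9]. Small steps lead instead to solutions of a summed problem [10, 11], although the cycles need not converge as the step tends to zero [12]. Yamada [13] treats inconsistent feasibility problems by changing to a simultaneous operator.

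For sequential iterations with varying steps, the strong convergence results known to us require the disturbance caused by the steps to be negligible against the viscosity. The usual stability argument covers errors that are summable or $o(\alpha_n)$; see [14] and, for summable errors, [15]. Likewise, regularized schemes with vanishing steps, from Bruck's [16] to the incremental method in [17], take steps that are negligible, at least on average, against the regularization weight.

In this paper we determine how large the disturbance may be. Put
$$h_n=\frac{\delta_n}{\gamma_n+\delta_n},\qquad M_n(s)=\sum_{i=0}^n\delta_is_i\prod_{l=i+1}^n(1-\delta_l\alpha_l). \tag{1.5}$$
Thus $h_n$ is the step taken along $S-I$. When $\sum\delta_n\alpha_n=\infty$, the quantity $M_n(s)$ acts as a weighted mean of $s_i/\alpha_i$: it tends to $\kappa\in[-\infty,\infty]$ whenever $s_n/\alpha_n$ does. Our results improve Theorem 1.2 in the following respects.

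(i) Theorem 3.2 contains Theorem 1.2 and also covers $\Gamma=\emptyset$. In that case we assume that the steps converge, that the deviations of $r_n/h_n$ and $\lambda_n/h_n$ from their limits have convergent means $M_n$ and bounded absolute means, and that the mean squared deviation of $\lambda_n$ tends to zero. The iterates then converge strongly whenever a cycle exists, in particular whenever $C$ is bounded.

(ii) Theorem 3.3 treats $r_n=\lambda_n=h_n\to0$, where $\{h_n\}$ and $\{\alpha_n\}$ are null sequences of bounded variation and $\sum\delta_n\alpha_n=\infty$. If $M_n(h)$ converges, possibly to a positive number, the iterates converge strongly to a solution of the summed problem whenever it has one. For $\Theta=0$, though not for every $\Theta$, this is the limit in Theorem 1.2 when $\Gamma\neq\emptyset$.

(iii) Theorem 3.5 shows that the conditions on the means are necessary for convergence on all data with bounded $C$. This holds in the setting of (ii), and in the setting of (i) when the two ratios are eventually monotone. In particular, the hypothesis $\Gamma\ne\emptyset$ cannot simply be deleted from Theorem 1.2.

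(iv) We allow unbounded $C$ and all $\rho,k\in[0,1)$. For $\Gamma\ne\emptyset$ this is within reach of [6, 7], and we claim no novelty for Theorem 3.2(a) by itself.

Several ideas are borrowed. Shifted reference points are used for incremental gradient methods in [18], and regularization weights of bounded variation for monotone flows in [19]. Subtracting the squared distances to two solutions is the familiar device behind Opial's lemma (see [21]). The Kuhn–Tucker set and its description by half-spaces come from [22]. The fact that composing two resolvents regularizes the dual problem is known from [23].

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. The following facts can be found in [21].

- A monotone operator is maximal if and only if one of its resolvents is everywhere defined. Its zero set is then closed and convex.
- If $W:C\to C$ is nonexpansive, then $I-W$ is demiclosed and $\operatorname{Fix}(W)$ is closed and convex. This set is nonempty when $C$ is bounded.
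- A variational inequality for a strongly monotone Lipschitz mapping on a nonempty closed convex set has exactly one solution.

We put $B=I-Q$ and $\mu=1-\rho$, so that $B$ is Lipschitz and $\mu$-strongly monotone.

**Lemma 2.1** (see [20] and [1, Lemma 2.1]). *For $x\in H$ and $r>0$ there is exactly one $z=T_rx\in C$ such that $\Theta(z,y)+\varphi(y)-\varphi(z)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive.*

Define $Ax=\emptyset$ for $x\notin C$, and
$$Ax=\{w\in H:\Theta(x,y)+\varphi(y)-\varphi(x)\ge\langle w,y-x\rangle\ \ \forall y\in C\},\qquad x\in C. \tag{2.1}$$
By (H2), $A$ is monotone. Since $T_r=(I+rA)^{-1}$, it is maximal. Moreover, $Ax+N_Cx\subset Ax$, and GMEP is the zero set of $A+F$.

If $U:C\to H$ is monotone and Lipschitz, then $A+U$ is maximal monotone, because $x\mapsto T_r(w-rUx)$ is a contraction of $C$ for small $r$ and every $w\in H$. The same holds for $N_C+U$.

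**Lemma 2.2.** *Let $\mathcal A$ be monotone and let $U$ be $\theta$-ism. If $w\in\mathcal Az+Ux$ and $w'\in\mathcal Az'+Ux'$, then*
$$\langle w-w',z-z'\rangle\ge-\frac1{4\theta}\|(x-z)-(x'-z')\|^2. \tag{2.2}$$

*Proof.* With $u=Ux-Ux'$, the left side is at least $\langle u,z-z'\rangle\ge\theta\|u\|^2-\langle u,(x-z)-(x'-z')\rangle$. Minimize over $u$. $\square$

For $0<r<2\eta$, $0<\lambda<2/L$ and $0<h\le1-k$, put
$$W_1=T_r(I-rF),\quad W_2=P_C(I-\lambda\nabla f),\quad W_3=I-h(I-S),\quad W=W_3W_2W_1. \tag{2.3}$$
A fixed point $p$ of $W$ determines the *cycle* $(p,W_1p,W_2W_1p)$.

**Proposition 2.3.** *The mappings (2.3) are nonexpansive self-mappings of $C$. For $p\in\operatorname{Fix}(W)$, the gap vectors*
$$a=\frac{p-W_1p}{r},\qquad b=\frac{W_1p-W_2W_1p}{\lambda},\qquad c=(I-S)W_2W_1p \tag{2.4}$$
*satisfy $ra+\lambda b+hc=0$ and do not depend on $p$. If $\Gamma\ne\emptyset$, they vanish and $\operatorname{Fix}(W)=\Gamma$.*

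*Proof.* Lemma 2.2 gives
$$\|W_1x-W_1x'\|^2\le\|x-x'\|^2-\Big(1-\frac r{2\eta}\Big)\|(I-W_1)x-(I-W_1)x'\|^2,$$
and the same inequality for $W_2$ with the factor $1-L\lambda/2$. The mapping $W_3$ is nonexpansive because $h\le1-k$.

The relation $ra+\lambda b+hc=0$ restates $Wp=p$. The distance between two fixed points of $W$ is preserved at each stage, so they have the same $a$ and $b$, and hence the same $c$. Finally, the fixed point sets of $W_1,W_2,W_3$ are GMEP, $\Omega$ and $\operatorname{Fix}(S)$, which gives the last assertion. $\square$

For vanishing steps, the relevant sets are
$$\Lambda=\{x\in C:0\in Ax+Fx+\nabla f(x)+x-Sx\}, \tag{2.5}$$
$$Z=\{(x,b)\in C\times H:\ b\in\nabla f(x)+N_Cx,\ \ -b\in Ax+Fx+x-Sx\}. \tag{2.6}$$
Thus $\Lambda$ is the solution set of (1.3) with $F+\nabla f+I-S$ in place of $F$. By a *test function* we mean an affine function
$$\ell(x,b)=\langle a+p-Sp,x-p\rangle+\langle b',x-p'\rangle+\langle b,p'-p\rangle, \tag{2.7}$$
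where $a\in Ap+Fp$ and $b'\in\nabla f(p')+N_Cp'$.

**Proposition 2.4** (cf. [22]). *A pair $(x,b)\in H\times H$ belongs to $Z$ if and only if $\ell(x,b)\le0$ for every test function $\ell$. The sets $Z$ and $\Lambda$ are closed and convex, and $\Lambda$ is the set of first components of the elements of $Z$.*

*Proof.* We have
$$-\ell(x,b)=\langle-b-(a+p-Sp),x-p\rangle+\langle b-b',x-p'\rangle.$$
The first assertion therefore expresses the maximal monotonicity of the product of $A+F+I-S$ and $\nabla f+N_C$. It shows that $Z$ is closed and convex. The set $\Lambda$ is the zero set of a maximal monotone operator. If $x\in\Lambda$, then $(x,\nabla f(x))\in Z$. Conversely, $(x,b)\in Z$ implies $x\in\Lambda$, since $Ax+N_Cx\subset Ax$. $\square$

In the next lemma, products of sequences are taken termwise, and $\Delta D_n=D_n-D_{n+1}$.

**Lemma 2.5.** *Let $t_n\in[0,1]$ and $\sum t_n=\infty$. Put $\mathcal S_n(w)=\sum_{i=0}^nw_i\prod_{l=i+1}^n(1-t_l)$.*

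*(i) $\mathcal S_n(t)\to1$. If $\sum|w_n|<\infty$, then $\mathcal S_n(w)\to0$. If $s_n\to0$ and $\mathcal S_n(|w|)$ is bounded, then $\mathcal S_n(sw)\to0$.*

*(ii) If $D_{n+1}\le(1-t_n)D_n+w_n$ for large $n$, then $D_{n+1}\le\mathcal S_n(w)+o(1)$.*

*For a bounded real sequence $\{D_n\}$, the following also hold.*

*(iii) $\mathcal S_n(\Delta D)$ is bounded, and it tends to $0$ if $\{D_n\}$ converges.*

*(iv) If $s_n\to0$ and $\sum|\Delta s_n|<\infty$, then $\mathcal S_n(s\,\Delta D)\to0$.*

*(v) Suppose that $D_{n+1}\le D_n+\omega_n$ for large $n$, where $\omega_n\ge0$ and $\mathcal S_n(\omega)$ is bounded. If $\mathcal S_n(w)\to0$, then $\mathcal S_n(wD)\to0$.*

*Proof.* The coefficient of each fixed $w_i$ lies in $[0,1]$ and tends to zero. Moreover, for $w_n=D_{n+1}-(1-t_n)D_n$ we have
$$\mathcal S_n(w)=D_{n+1}-D_0\prod_{l=0}^n(1-t_l).$$
These two observations give (i) and (ii). They also give $\mathcal S_n(\Delta D)=\mathcal S_n(tD)-D_{n+1}+o(1)$, and hence (iii). For (iv), write $s_n\Delta D_n=\Delta(sD)_n-D_{n+1}\Delta s_n$.

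For (v), put $s_0=0$ and $s_{n+1}=\mathcal S_n(w)$. Then $s_n\to0$ and
$$w_nD_n=-\Delta(sD)_n+s_{n+1}\Delta D_n+t_ns_nD_n.$$
Since $|\Delta D_n|\le\Delta D_n+2\omega_n$ for large $n$, the sums $\mathcal S_n(|\Delta D|)$ are bounded. Now apply (i) and (iii). $\square$

For $t_n=\delta_n\alpha_n$ we have $\mathcal S_n(\delta s)=M_n(s)$, so the lemma applies to $M_n$. From now on the symbol $\mathcal S_n$ refers to the choice $t_n=\mu\delta_n\alpha_n$. The identity $\delta_ns_n=\delta_n\alpha_nM_{n-1}(s)+M_n(s)-M_{n-1}(s)$ and Lemma 2.5(i), (iii) show that
$$M_n(s)\text{ bounded}\ \Longrightarrow\ \mathcal S_n(\delta s)\text{ bounded},\qquad M_n(s)\to\kappa\in\mathbf R\ \Longrightarrow\ \mathcal S_n(\delta s)\to\kappa/\mu. \tag{2.8}$$

## 3. Strong Convergence Theorems

In the proofs, $K$ denotes positive constants independent of $n$, and estimates involving $K$ or $O(\cdot)$ are asserted for large $n$. Put
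$$a_n=\frac{x_n-z_n}{r_n},\quad b_n=\frac{z_n-v_n}{\lambda_n},\quad c_n=y_n-Sy_n,\quad q_n=Qx_n-v_n,\quad u_n=v_n+h_n(\alpha_nq_n-c_n). \tag{3.1}$$
Since $\delta_n=(1-\beta_n)h_n$, algorithm (1.4) reads
$$a_n\in Az_n+Fx_n,\quad b_n\in N_Cv_n+\nabla f(z_n),\quad y_n=v_n+\alpha_nq_n,\quad x_{n+1}=\beta_nx_n+(1-\beta_n)u_n. \tag{3.2}$$
As $z_n\in C$, we have $\|b_n\|\le\|\nabla f(z_n)\|$. If the steps and $\{x_n\}$ are bounded, then so is $\{z_n\}$, because $p=T_{r_n}(p+r_nw)$ for any fixed $w\in Ap$. The sequences $b_n,v_n,y_n,c_n,q_n$ are then bounded too.

Both convergence theorems rest on the following comparison of one iteration with a shifted cycle.

**Lemma 3.1.** *Let $p,p_1,p_2\in C$, $a\in Ap_1+Fp$, $b\in N_Cp_2+\nabla f(p_1)$ and $c=p_2-Sp_2$. Suppose that $p-p_1=ra$ and $p_1-p_2=\lambda b$, where $r,\lambda\ge0$. Fix $n$, put $\bar a=a_n-a$, $\bar b=b_n-b$, $\bar c=c_n-c$, and let*
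$$\xi_0=x_n-p-(r_n-r)a,\qquad \xi_1=z_n-p_1,$$
$$\xi_2=v_n-p_2+(\lambda_n-\lambda)b,\qquad \xi_3=u_n-p_2+(\lambda_n-\lambda)b+h_nc.$$
*Then*
$$\|\xi_1\|^2\le\|\xi_0\|^2-r_n^2\|\bar a\|^2+\frac{r_n}{2\eta}\|r_n\bar a+(r_n-r)a\|^2, \tag{3.3}$$
$$\|\xi_2\|^2\le\|\xi_1\|^2-\lambda_n^2\|\bar b\|^2-2\lambda_n(\lambda_n-\lambda)\langle\bar b,b\rangle+\frac{L\lambda_n}2\|\lambda_n\bar b+(\lambda_n-\lambda)b\|^2, \tag{3.4}$$
$$\begin{aligned}\|\xi_3\|^2\le{}&\|\xi_2\|^2+2h_n\alpha_n\langle q_n,\xi_2\rangle-h_n(1-k)\|\bar c\|^2\\&+2h_n\langle\bar c,\alpha_nq_n-(\lambda_n-\lambda)b\rangle+h_n^2\|\alpha_nq_n-\bar c\|^2.\end{aligned} \tag{3.5}$$

*Proof.* We have $\xi_0=\xi_1+r_n\bar a$, $\xi_1=\xi_2+\lambda_n\bar b$ and $\xi_3=\xi_2+h_n(\alpha_nq_n-\bar c)$. Expand the squared norms of these three expressions. Then bound $\langle\bar a,z_n-p_1\rangle$ and $\langle\bar b,v_n-p_2\rangle$ from below by Lemma 2.2, and use $\langle\bar c,y_n-p_2\rangle\ge\frac{1-k}2\|\bar c\|^2$, where $y_n-p_2=\xi_2+\alpha_nq_n-(\lambda_n-\lambda)b$. $\square$

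Our main result concerns steps that stay away from zero, as in Theorem 1.2.

**Theorem 3.2.** *Let $\{x_n\},\{y_n\},\{z_n\}$ be generated by (1.4) from arbitrary data, and assume that*

*(i) $0<\liminf r_n\le\limsup r_n<2\eta$ and $0<\liminf\lambda_n\le\limsup\lambda_n<2/L$;*

*(ii) $h_n\le1-k$ and $0<\liminf\delta_n\le\limsup\delta_n<1-k$;*

*(iii) $\alpha_n\to0$ and $\sum\alpha_n=\infty$.*

**(a)** *If $\Gamma\neq\emptyset$, the three sequences converge strongly to the fixed point of $P_\Gamma Q$.*

**(b)** *Make no assumption on $\Gamma$, but suppose that*

*(iv) $(r_n,\lambda_n,h_n)\to(r,\lambda,h)$.*

*Put*
$$\varepsilon_n'=\frac{r_n}{h_n}-\frac rh,\qquad\varepsilon_n''=\frac{\lambda_n}{h_n}-\frac\lambda h,\qquad \nu_n=(\lambda_n-\lambda)^2, \tag{3.6}$$
*and suppose further that*

*(v) $M_n(\varepsilon')$ and $M_n(\varepsilon'')$ have finite limits $\kappa'$ and $\kappa''$;*

*(vi) $M_n(\nu)\to0$;*

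*(vii) $M_n(|\varepsilon'|+|\varepsilon''|)$ is bounded.*

*Let $W$ be given by (2.3). If $\operatorname{Fix}(W)=\emptyset$, then $\{x_n\}$ is unbounded. Otherwise, and in particular if $C$ is bounded,*
$$x_n\to x^*,\qquad z_n\to x^*-ra,\qquad y_n\to x^*+hc,$$
*where $a,b,c$ are the gap vectors (2.4) and $x^*\in\operatorname{Fix}(W)$ is the unique solution of*
$$\langle(I-Q)x^*+hc+\kappa'a+\kappa''b,\ x-x^*\rangle\ge0,\qquad\forall x\in\operatorname{Fix}(W). \tag{3.7}$$

The inequality $h_n\le1-k$ is equivalent to $(\gamma_n+\delta_n)k\le\gamma_n$, so the hypotheses of Theorem 1.2 imply (i)–(iii). Condition (vii) follows from (v) if each of $\varepsilon_n'$ and $\varepsilon_n''$ eventually keeps its sign.

*Proof.* We prove both parts together. In case (a), fix any $(r,\lambda,h)$ allowed in (2.3), define $\varepsilon_n',\varepsilon_n''$ by (3.6), and put $\kappa'=\kappa''=0$. Then $\operatorname{Fix}(W)=\Gamma$ and $a=b=c=0$ by Proposition 2.3. Until Step 6 we assume that $\operatorname{Fix}(W)\neq\emptyset$. Put
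$$\sigma_n=|r_n-r|+|\lambda_n-\lambda|+|h_n-h|,\qquad d_n=\sigma_n(\|a\|+\|b\|+\|c\|),$$
$$m_n=\varepsilon_n'a+\varepsilon_n''b,\qquad m=\kappa'a+\kappa''b,\qquad R_n^2=\|a_n-a\|^2+\|b_n-b\|^2+\|c_n-c\|^2.$$
Since $ra+\lambda b+hc=0$, we have
$$h_nm_n=r_na+\lambda_nb+h_nc=(r_n-r)a+(\lambda_n-\lambda)b+(h_n-h)c.$$
In case (a), $d_n=0$ and $m_n=m=0$. In case (b), $\sigma_n\le K(|\lambda_n-\lambda|+|\varepsilon_n'|+|\varepsilon_n''|)$. Hence, by (2.8) and Lemma 2.5(i), in both cases
$$d_n\to0,\qquad\mathcal S_n(d^2+\alpha^2)\to0,\qquad\sup_n\mathcal S_n(\omega)<\infty,\quad\text{where }\omega_n=\delta_n(\alpha_n+\|m_n\|)+d_n^2. \tag{3.8}$$

*Step 1. Let $p\in\operatorname{Fix}(W)$ and $D_n=\|x_n-p\|^2$. There is $\tau>0$ such that*
$$D_{n+1}\le(1-2t_n)D_n-\tau R_n^2-2\delta_n\langle\alpha_n(Bp+hc)+m_n,x_n-p\rangle+K\big(d_n^2+\alpha_n^2(1+D_n)\big). \tag{3.9}$$

Apply Lemma 3.1 with $p_1=W_1p$ and $p_2=W_2p_1=p+hc$. Put $\zeta_n=d_n+\alpha_n\|q_n\|$. Adding (3.3)–(3.5) gives
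$$\|\xi_3\|^2\le\|\xi_0\|^2-G_n+2h_n\alpha_n\langle q_n,\xi_2\rangle+K\zeta_n(R_n+\zeta_n),$$
where
$$G_n=r_n^2\Big(1-\frac{r_n}{2\eta}\Big)\|\bar a\|^2+\lambda_n^2\Big(1-\frac{L\lambda_n}2\Big)\|\bar b\|^2+h_n(1-k-h_n)\|\bar c\|^2.$$
By (3.1),
$$x_n-u_n=r_n\bar a+\lambda_n\bar b+h_n\bar c+O(\zeta_n). \tag{3.10}$$
Since $\xi_3=u_n-p+(\lambda_n-\lambda)b+(h_n-h)c$, it follows that
$$\|\xi_3\|^2-\|\xi_0\|^2=\|u_n-p\|^2-D_n+2h_n\langle m_n,x_n-p\rangle+O\big(\zeta_n(R_n+\zeta_n)\big).$$
Insert these relations in the identity
$$D_{n+1}=D_n+(1-\beta_n)\big(\|u_n-p\|^2-D_n-\beta_n\|x_n-u_n\|^2\big).$$
We obtain
$$\begin{aligned}D_{n+1}\le{}&D_n-(1-\beta_n)\big[G_n+\beta_n\|r_n\bar a+\lambda_n\bar b+h_n\bar c\|^2\big]\\&-2\delta_n\langle m_n,x_n-p\rangle+2\delta_n\alpha_n\langle q_n,\xi_2\rangle+K\zeta_n(R_n+\zeta_n).\end{aligned}$$

Both $1-\beta_n$ and $h_n$ are at least $\delta_n$. The nonnegative numbers $1-k-h_n$ and $\beta_n$ have sum at least $1-k-\delta_n$, so by (ii) the larger of them stays away from zero. Together with (i), this shows that the bracket is at least a fixed positive multiple of $R_n^2$.

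Finally, $v_n=x_n+hc+O(R_n+d_n)$. Hence
$$q_n=-(Bx_n+hc)+O(R_n+d_n),\qquad \xi_2=x_n-p+O(R_n+d_n).$$
We also have $\|Bx_n+hc\|^2\le K(1+D_n)$ and $\langle Bx_n-Bp,x_n-p\rangle\ge\mu D_n$. As $\alpha_n\to0$, Young's inequality absorbs the error terms containing $R_n$ and yields (3.9).

*Step 2. The sequences $\{x_n\}$ and $\{\mathcal S_n(R^2)\}$ are bounded.*

By (3.9),
$$D_{n+1}\le(1-t_n)D_n-\tau R_n^2+K\omega_n(1+\|x_n-p\|).$$
Put $X_n=\max_{i\le n}\|x_i-p\|$. Lemma 2.5(ii) and (3.8) give $D_{n+1}\le K(1+X_n)$, so $\{X_n\}$ is bounded. Consequently, for every $p\in\operatorname{Fix}(W)$,
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\tau R_n^2+K\omega_n. \tag{3.11}$$
Lemma 2.5(iii) now shows that $\mathcal S_n(R^2)$ is bounded.

*Step 3. Let $e\in H$ satisfy $\langle e,x-x^*\rangle\ge0$ for all $x\in\operatorname{Fix}(W)$. If $w_n\ge0$, $w_n\to0$ and $\mathcal S_n(w)$ is bounded, then*
$$\liminf_{n\to\infty}\mathcal S_n\big(w\langle e,x_\cdot-x^*\rangle\big)\ge0. \tag{3.12}$$

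By (3.2), $z_n=T_r(z_n+ra_n-rFx_n)$. Hence $\|z_n-W_1x_n\|\le|r_n-r|\,\|a_n\|$, and likewise $\|v_n-W_2z_n\|\le|\lambda_n-\lambda|\,\|b_n\|$. Since $I-S$ is Lipschitz, we also have $\|u_n-W_3v_n\|\le|h_n-h|\,\|c_n\|+K\alpha_n\|q_n\|$. Therefore
$$\|u_n-Wx_n\|\le\sigma_n(\|a_n\|+\|b_n\|+\|c_n\|)+K\alpha_n\|q_n\|. \tag{3.13}$$
With (3.10), this gives $\|x_n-Wx_n\|\le K(R_n+d_n+\alpha_n)$.

For each $\theta>0$ there is thus $K_\theta$ such that $\langle e,x_n-x^*\rangle\ge-\theta-K_\theta R_n$ for large $n$. Otherwise some weakly convergent subsequence would satisfy $R_n\to0$ and $\langle e,x_n-x^*\rangle\le-\theta$. Its limit would lie in $\operatorname{Fix}(W)$ by demiclosedness, contradicting the choice of $e$. Since $\mathcal S_n(wR)^2\le\mathcal S_n(w^2)\mathcal S_n(R^2)\to0$ and $\theta$ is arbitrary, (3.12) follows.

*Step 4. We have $\mathcal S_n\big(\delta\langle m_\cdot-\alpha m,x_\cdot-x^*\rangle\big)\to0$.*

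In case (a) there is nothing to prove. In case (b), let $w_n$ be either $\delta_n(\varepsilon_n'-\kappa'\alpha_n)$ or $\delta_n(\varepsilon_n''-\kappa''\alpha_n)$. Then $w_n\to0$, $\mathcal S_n(w)\to0$, and $\mathcal S_n(|w|)$ is bounded. Hence
$$V=\{e\in H:\mathcal S_n(w\langle e,x_\cdot-x^*\rangle)\to0\}$$
is a closed linear subspace.

It contains $(\operatorname{Fix}(W)-x^*)^\perp$, by Step 3 applied to $\pm e$ and to the positive and negative parts of $w$. It also contains $p-x^*$ for every $p\in\operatorname{Fix}(W)$. Indeed,
$$2\langle p-x^*,x_n-x^*\rangle=\|x_n-x^*\|^2-\|x_n-p\|^2+\|p-x^*\|^2,$$
and by (3.11), Lemma 2.5(v) applies to each term. Thus $V=H$. Taking $e=a$ and $e=b$ proves the claim.

*Step 5. The three sequences converge strongly.*

Take $p=x^*$ in (3.9) and put $e=Bx^*+hc+m$. Then
$$D_{n+1}\le(1-t_n)D_n-2\delta_n\alpha_n\langle e,x_n-x^*\rangle-2\delta_n\langle m_n-\alpha_nm,x_n-x^*\rangle+K(d_n^2+\alpha_n^2).$$
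By (3.7), Step 3 applies to $e$. Lemma 2.5(ii), Step 4 and (3.8) therefore give $D_n\to0$. Now (3.11) gives $R_n\to0$. Thus $z_n=x_n-r_na_n\to x^*-ra$ and $v_n\to x^*+hc$, while $y_n-v_n\to0$.

*Step 6. In case (b), if $\{x_n\}$ is bounded, then $\operatorname{Fix}(W)\neq\emptyset$.*

Inequality (3.13) does not use a fixed point, and it gives $u_n-Wx_n\to0$. Let $p$ be the unique minimizer over $C$ of the continuous strongly convex function $\limsup_n\|x_n-\cdot\|^2$. By (3.2),
$$\|x_{n+1}-Wp\|\le\beta_n\|x_n-Wp\|+(1-\beta_n)\big(\|x_n-p\|+o(1)\big).$$
Since $\limsup\beta_n<1$, we obtain $\limsup\|x_n-Wp\|\le\limsup\|x_n-p\|$. Hence $Wp=p$. $\square$

A cycle depends on the order and length of the three steps. When the steps vanish, the limit belongs instead to $\Lambda$. We take the steps equal; other fixed proportions are obtained by multiplying $(\Theta,\varphi,F)$ and $f$ by positive constants.

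**Theorem 3.3.** *Let $\{x_n\},\{y_n\},\{z_n\}$ be generated by (1.4) from arbitrary data, and assume that*

*(i) $r_n=\lambda_n=h_n\to0$, $\alpha_n\to0$ and $\sum\delta_n\alpha_n=\infty$;*

*(ii) $\sum|h_{n+1}-h_n|<\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$;*

*(iii) $M_n(h)\to\kappa<\infty$.*

*If $\Lambda=\emptyset$, then $\{x_n\}$ is unbounded. Otherwise, and in particular if $C$ is bounded, the three sequences converge strongly to the unique $x^*\in\Lambda$ for which there is $b^*$ with $(x^*,b^*)\in Z$ and*
$$\langle(I-Q)x^*,x-x^*\rangle+\kappa\langle b^*,b-b^*\rangle\ge0,\qquad\forall(x,b)\in Z. \tag{3.14}$$

*Proof.* Suppose for the moment that $\Lambda\neq\emptyset$. If $\kappa>0$, then (3.14) is a strongly monotone variational inequality on $Z$ and has a unique solution. If $\kappa=0$, it says that $x^*=P_\Lambda Qx^*$, and we take $b^*=\nabla f(x^*)$. Steps 1 and 2 below do not assume that $\Lambda\neq\emptyset$.

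*Step 1. If $\{x_n\}$ is bounded, then every test function (2.7) satisfies*
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\delta_n\ell(x_n,b_n)+K\delta_n(\alpha_n+h_n). \tag{3.15}$$

Lemma 2.2 and the monotonicity of $I-S$ give
$$\langle a_n-a,z_n-p\rangle\ge-\frac{\|x_n-z_n\|^2}{4\eta},\qquad\langle b_n-b',v_n-p'\rangle\ge-Kh_n^2,\qquad\langle c_n-(p-Sp),y_n-p\rangle\ge0.$$
Both $v_n-z_n$ and $y_n-z_n$ are $O(\alpha_n+h_n)$, and $u_n=z_n-h_n(b_n+c_n)+O(h_n\alpha_n)$. Therefore
$$\begin{aligned}\|u_n-p\|^2&\le\|x_n-p\|^2-\|x_n-z_n\|^2-2h_n\langle a_n+b_n+c_n,z_n-p\rangle+Kh_n(\alpha_n+h_n)\\&\le\|x_n-p\|^2-\tfrac12\|x_n-z_n\|^2-2h_n\ell(z_n,b_n)+Kh_n(\alpha_n+h_n).\end{aligned}$$
Replacing $\ell(z_n,b_n)$ by $\ell(x_n,b_n)$ costs $O(h_n\|x_n-z_n\|)$, which is at most $\frac12\|x_n-z_n\|^2+Kh_n^2$. Convexity of the squared norm now gives (3.15).

*Step 2. Let $\{x_n\}$ be bounded. Let $s=\alpha$, or let $s=h$ if $\kappa>0$. Then all weak cluster points of the averages*
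$$\mathcal S_n\big(\delta s\,(x_\cdot,b_\cdot)\big)\big/\mathcal S_n(\delta s)$$
*belong to $Z$. In particular, $\Lambda\ne\emptyset$.*

By (2.8), $\mathcal S_n(\delta s)$ has a finite positive limit. Multiply (3.15) by $s_n$ and apply Lemma 2.5(i), (iv). This gives $\limsup\mathcal S_n(\delta s\,\ell(x_\cdot,b_\cdot))\le0$ for every test function. The averages are bounded and $\ell$ is affine and continuous, so the claim follows from Proposition 2.4.

*Step 3. If $\Lambda\ne\emptyset$, then $\{x_n\}$ is bounded.*

Apply Lemma 3.1 with $p=p_1=p_2=x^*$, $r=\lambda=0$, $b=b^*$, $c=x^*-Sx^*$ and $a=-b-c$. Then $\xi_0=x_n-x^*-h_na$ and $\xi_3=u_n-x^*-h_na$. Put $D_n=\|x_n-x^*-h_na\|^2$ and $E_n=1+D_n$.

Since $h_n\to0$, (3.3) gives
$$\|z_n-x^*\|^2=\|\xi_1\|^2\le D_n-\tfrac12h_n^2\|\bar a\|^2+Kh_n^3. \tag{3.16}$$
Hence $h_n\bar a$, $b_n$, $c_n$, $q_n$, $\xi_2$ and $\xi_3$ are $O(E_n^{1/2})$. From (3.4), (3.5) and Young's inequality,
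$$\|\xi_2\|^2\le\|\xi_1\|^2-2h_n^2\langle b^*,b_n-b^*\rangle+Kh_n^3E_n,$$
$$\|\xi_3\|^2\le\|\xi_2\|^2+2h_n\alpha_n\langle q_n,\xi_2\rangle+Kh_n(\alpha_n^2+h_n^2)E_n.$$
Moreover, $q_n=-Bx_n+x_n-v_n$ and $\|x_n-v_n\|\le h_n\|\bar a\|+Kh_nE_n^{1/2}$. Thus
$$\langle q_n,\xi_2\rangle\le-\mu D_n-\langle Bx^*,x_n-x^*\rangle+Kh_n\|\bar a\|E_n^{1/2}+Kh_nE_n.$$
After multiplication by $2h_n\alpha_n$, the term containing $\|\bar a\|$ is absorbed by the negative term in (3.16), at the cost of $Kh_n^2\alpha_n^2E_n$.

By convexity, $\|x_{n+1}-x^*-h_na\|^2\le\beta_nD_n+(1-\beta_n)\|\xi_3\|^2$. Changing $h_na$ to $h_{n+1}a$ on the left costs at most $K|h_{n+1}-h_n|E_n$. Altogether,
$$D_{n+1}\le(1-t_n)D_n-2\delta_n\alpha_n\langle Bx^*,x_n-x^*\rangle-2\delta_nh_n\langle b^*,b_n-b^*\rangle+K\zeta_nE_n, \tag{3.17}$$
where now $\zeta_n=\delta_n(\alpha_n^2+h_n^2)+|h_{n+1}-h_n|$.

By (2.8) and Lemma 2.5(i), $\mathcal S_n(\delta(\alpha+h))$ is bounded and $\mathcal S_n(\zeta)\to0$. With $X_n=\max_{i\le n}E_i$, Lemma 2.5(ii) gives
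$$E_{n+1}\le K+KX_n^{1/2}+o(1)X_n.$$
Hence $\{X_n\}$ is bounded.

*Step 4. If $\Lambda\ne\emptyset$, the three sequences converge strongly to $x^*$.*

By (3.17) and Step 3,
$$D_{n+1}\le-2\mathcal S_n\big(\delta\alpha\langle Bx^*,x_\cdot-x^*\rangle\big)-2\mathcal S_n\big(\delta h\langle b^*,b_\cdot-b^*\rangle\big)+o(1).$$
Pass to a subsequence along which $D_{n+1}$ tends to its upper limit and $\mu\mathcal S_n(\delta\alpha x_\cdot)\rightharpoonup\hat x$. By Step 2, $\hat x\in\Lambda$. If $\kappa=0$, the second sum tends to zero, and (3.14) gives $D_n\to0$.

If $\kappa>0$, we may also assume that
$$\frac\mu\kappa\,\mathcal S_n\big(\delta h\,(x_\cdot,b_\cdot)\big)\rightharpoonup(\tilde x,\tilde b)\in Z.$$
We show that $\tilde x=\hat x$. Each $p\in\Lambda$ gives a test function with $p'=p$ that vanishes identically. So (3.15) yields
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+K\delta_n(\alpha_n+h_n).$$
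Put $w_n=\delta_n(h_n-\kappa\alpha_n)$, so that $\mathcal S_n(w)\to0$. Apply Lemma 2.5(v) to $\|x_n-\hat x\|^2$ and $\|x_n-\tilde x\|^2$, and subtract. This gives $\mathcal S_n(w\langle\tilde x-\hat x,x_\cdot\rangle)\to0$. Along our subsequence the same expression tends to $(\kappa/\mu)\|\tilde x-\hat x\|^2$. Thus $\tilde x=\hat x$, and by (3.14),
$$\limsup_{n\to\infty}D_n\le-\frac2\mu\big(\langle Bx^*,\tilde x-x^*\rangle+\kappa\langle b^*,\tilde b-b^*\rangle\big)\le0.$$
In both cases $x_n\to x^*$. Finally, $z_n\to x^*$ by (3.16), and $y_n-z_n\to0$. $\square$

We turn to necessity. In $\mathbf R^2$, let $e=(1,0)$ and
$$Y_j=\big\{(\xi,\xi')\in[0,1]\times[-1,1]:\ \xi\ge1-4^{-j}(2+(-1)^j\xi')\big\},\qquad j\ge1.$$
These convex sets decrease. On $Y_j$, the first coordinate has the unique minimizer $\pi_j=(1-3\cdot4^{-j},(-1)^j)$. Oscillating geometry of a similar kind appears in [12]. Let $\mathcal G$ be the family of functions
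$$g=\frac12\sum_{j\ge1}\theta_j\operatorname{dist}(\cdot,Y_j)^2,\qquad\theta_1=\tfrac12,\quad0\le\theta_j\le2^{-j}.$$
For $g\in\mathcal G$, the gradient $\nabla g$ is $1$-ism. The mapping $I-\nabla g=(1-\sum\theta_j)I+\sum\theta_jP_{Y_j}$ is nonexpansive and preserves $[0,1]\times[-1,1]$.

**Lemma 3.4.** *Let $\sum\delta_n\alpha_n=\infty$. Let $\{s_n\}$ and $\{\omega_n\}$ be nonnegative null sequences with $M_n(s)$ unbounded and $M_n(\omega)$ bounded. Let $\psi:\mathbf R^2\to\mathbf R$ be continuous and positive on $Y_1$. Suppose that to each $g\in\mathcal G$ there correspond bounded sequences $\{p_n\},\{w_n\}\subset\mathbf R^2$ such that each $p_n$ depends continuously on $(\theta_j)\in\ell^1$ and, for large $n$,*
$$p_{n+1}=p_n-\delta_n\big(\nabla g(w_n)+s_n\psi(w_n)e+\zeta_n\big),\qquad\|\zeta_n\|+\|p_n-w_n\|^2=O(s_n^2+\omega_n). \tag{3.18}$$
*Then $\{p_n\}$ diverges for some $g\in\mathcal G$.*

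*Proof.* Suppose first that $\theta_J$ is the last nonzero coefficient, so that the zero set of $g$ is $Y_J$. We claim that $\pi_J$ is a cluster point of $\{p_n\}$.

Put $D_n=\|p_n-\pi_J\|^2$. Both $\|\nabla g(w_n)\|^2$ and $g(w_n)$ are at most $\langle\nabla g(w_n),w_n-\pi_J\rangle$. Expanding (3.18) and using $\delta_n\le1$ and Young's inequality, we obtain
$$D_{n+1}\le D_n-\delta_n\Big[\tfrac12g(w_n)+2s_n\psi(w_n)\langle e,w_n-\pi_J\rangle\Big]+K\delta_n(s_n^2+\omega_n).$$
If the claim fails, then $w_n$ eventually stays in a compact set not containing $\pi_J$. On that set, $\psi(w)\langle e,w-\pi_J\rangle$ is positive wherever $g(w)=0$. By compactness there are $N,\tau>0$ with $Ng(w)+\psi(w)\langle e,w-\pi_J\rangle\ge\tau$ there. Since $s_n\to0$, the bracket is eventually at least $2\tau s_n$. Hence $\tau\delta_ns_n\le\Delta D_n+K\delta_n\omega_n$. By Lemma 2.5(iii), $M_n(s)$ is bounded, a contradiction.

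Now choose the coefficients inductively. Given $\theta_1,\dots,\theta_J>0$, with the later ones zero, pick $n_J>n_{J-1}$ such that $\|p_{n_J}-\pi_J\|<1/4$. Then take $\theta_{J+1}\in(0,2^{-J-1}]$ so small that $p_{n_1},\dots,p_{n_J}$ move by less than $2^{-J-2}$. For the resulting $g$ we have $\|p_{n_J}-\pi_J\|\le1/2$ for every $J$. The second coordinate of $p_n$ therefore diverges. $\square$

Fix $\eta,L,k,\rho$. Call the parameters of (1.4) *universal* if $\{x_n\}$ converges strongly for all data with bounded $C$.

**Theorem 3.5.** **(a)** *Assume (i)–(iii) of Theorem 3.2, and let $r_n/h_n$ and $\lambda_n/h_n$ be eventually monotone. Then the parameters are universal if and only if (iv)–(vi) of that theorem hold.*

**(b)** *Assume (i) and (ii) of Theorem 3.3. Then the parameters are universal if and only if $M_n(h)$ has a finite limit.*

*In both cases, parameters that are not universal produce divergence in dimension at most three.*

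*Proof.* Sufficiency follows from Theorems 3.2 and 3.3, since in (a) each of $\varepsilon_n',\varepsilon_n''$ eventually keeps its sign. In the examples below, $F$, $\nabla f$ and $Q$ are constant, $S$ is nonexpansive, $\varphi=0$ and $x_0=0$. They are therefore data for every $\eta,L,k,\rho$. Steps 1–3 prove necessity in (a) and have $\Theta=0$.

*Step 1. Condition (iv) is necessary.*

Take $C=[0,1]$, $F\equiv1/\inf r_n$, $f=0$, $S\equiv1$ and $Q\equiv0$. Then $z_n=v_n=0$ and $x_{n+1}-x_n=(1-\beta_n)(h_n-x_n)$. Convergence of $\{x_n\}$ forces that of $\{h_n\}$. The two ratios are bounded and eventually monotone, so $\{r_n\}$ and $\{\lambda_n\}$ converge as well.

*Step 2. Condition (vi) is necessary.*

Let $N=\sup\lambda_n$ and $C=[-1,1]\times[0,N]$. Take $F\equiv(0,N/\inf r_n)$, $\nabla f\equiv(0,-1)$ and $Q\equiv(0,\lambda)$. For a $C^2$ function $\chi:\mathbf R\to[-1,1]$ with $|\chi'|,|\chi''|\le1$, define on $C$
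$$\Phi(p,\lambda+s)=\tau_0s^2\big(1+\tau_1(p-\chi(\log|s|))^2\big),\qquad\Phi(p,\lambda)=0.$$
This function is $C^1$. For $s\ne0$, with absolute implied constants,
$$\Phi_{pp}=2\tau_0\tau_1s^2,\qquad\Phi_{ps}=O(\tau_0\tau_1|s|),\qquad\Phi_{ss}=\tau_0(2+O(\tau_1)).$$
Choose first $\tau_1>0$ and then $\tau_0>0$ small, independently of $\chi$, so that this Hessian lies between $0$ and $I$. Then $S=P_C(I-\nabla\Phi)$ is nonexpansive.

Let $p_n$ be the first coordinate of $x_n$, and put $s_n=(1-\alpha_n)(\lambda_n-\lambda)$ and $\tau=2\tau_0\tau_1$. Then $z_n=(p_n,0)$, $v_n=(p_n,\lambda_n)$ and $y_n=((1-\alpha_n)p_n,\lambda+s_n)$. Since $\tau s_n^2\le1$, the projection in $S$ does not alter the first coordinate, and
$$p_{n+1}=(1-\delta_n\alpha_n)p_n+\tau\delta_ns_n^2\big(\chi(\log|s_n|)-(1-\alpha_n)p_n\big), \tag{3.19}$$
where the last term is zero if $s_n=0$.

Let $p_n^+\ge0$ be the solution for $\chi\equiv1$. If $p_n^+\to0$, then eventually $\frac\tau2\delta_ns_n^2\le p_{n+1}^+-(1-\delta_n\alpha_n)p_n^+$. This gives $M_n(s^2)\to0$, and hence (vi).

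So if (vi) fails, then $\theta=\limsup p_n^+>0$. The coefficient of $p_n$ in (3.19) lies in $[0,1-\delta_n\alpha_n]$, and $s_n\to0$. Hence $p_n\mp p_n^+\to0$ whenever $\chi\equiv\pm1$ near $-\infty$. Finitely many iterates involve only finitely many values of $\chi$. We can therefore define $\chi$ successively from right to left, equal to $(-1)^j$ on a sufficiently long $j$th interval and with slow transitions between these intervals, so that $(-1)^jp_{n_j}>\theta/2$ for some $n_j\to\infty$. Then $\{x_n\}$ diverges.

*Step 3. Condition (v) is necessary.*

We may assume (iv) and (vi). For $a,b\in\mathbf R^2$, put $c=-(ra+\lambda b)/h$. Run (1.4) on $\mathbf R^2$ with $F\equiv a$, $\nabla f\equiv b$, $Q\equiv0$ and $Sx=x-c-\nabla g(x)$, where $g=0$ or $g\in\mathcal G$. If the iterates are bounded, they are unchanged when $\mathbf R^2$ is replaced by a large closed ball $C$ and $S$ by $P_CS$. It thus suffices to find a bounded divergent run.

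For $p_n=x_n+hc$ we have $y_n=(1-\alpha_n)v_n$ and
$$p_{n+1}=p_n-\delta_n\big(\nabla g(y_n)+\varepsilon_n'a+\varepsilon_n''b+\alpha_nv_n\big),\qquad v_n=p_n-(r_n-r)a-(\lambda_n-\lambda)b.$$
Put $s_n=|\varepsilon_n'|+|\varepsilon_n''|$.

Suppose that $M_n(s)$ is bounded, and take $g=0$. For $(a,b)=(e,0)$ we obtain $p_{n+1}=-M_n(\varepsilon')e+o(1)$. For $(a,b)=(0,e)$ we obtain the same formula with $\varepsilon''$. If (v) fails, one of these runs is bounded and divergent.

Suppose that $M_n(s)$ is unbounded. Choose $a,b\in\{e,-e\}$ so that $\varepsilon_n'a+\varepsilon_n''b=s_ne$ for large $n$. For $g\in\mathcal G$ we have $\|Sx\|\le\frac12\|x\|+K$. Hence $\|x_{n+1}\|\le(1-\delta_n/2)\|x_n\|+K$, and the run is bounded because $\liminf\delta_n>0$. Since $\|v_n-p_n\|^2=O(s_n^2+\nu_n)$, Lemma 3.4 applies with $w_n=y_n$, $\psi\equiv1$ and $\omega_n=\alpha_n+\nu_n$. It provides a divergent run.

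*Step 4. The condition in (b) is necessary.*

Let $C=[0,1]\times[-1,1]\times[0,1]$ and $J(\xi,\xi',\xi'')=(\xi'',0,-\xi)$. Take
$$\Theta(x,y)=\langle Jx,y-x\rangle,\qquad F=0,\qquad f(\xi,\xi',\xi'')=\xi'',\qquad Q\equiv(1,0,0).$$
As $J$ is skew, (H1)–(H4) hold. Let $S$ act as $I-\nabla g$ on the first two coordinates and as the identity on the third, where $g=0$ or $g\in\mathcal G$.

If $x_n=(\xi_n,\xi_n',0)$, put $\tilde\xi_n=\xi_n/(1+h_n^2)$. Then
$$z_n=(I+h_nJ)^{-1}x_n=(\tilde\xi_n,\xi_n',h_n\tilde\xi_n)\in C,\qquad v_n=(\tilde\xi_n,\xi_n',0).$$
Thus $x_n,v_n,y_n$ remain in the plane $\xi''=0$, which we identify with $\mathbf R^2$, and
$$x_{n+1}=x_n-\delta_n\big(\nabla g(y_n)+h_n\tilde\xi_ne+\alpha_n(v_n-e)\big),\qquad y_n-x_n=O(\alpha_n+h_n^2).$$
If $M_n(h)$ is unbounded, Lemma 3.4 gives a divergent run, with $p_n=x_n$, $w_n=y_n$, $s_n=h_n$, $\omega_n=\alpha_n$ and $\psi=\langle e,\cdot\rangle$.

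If $M_n(h)$ is bounded, take $g=0$ and suppose that $\xi_n\to\xi$. Then
$$\xi_{n+1}=(1-\delta_n\alpha_n)\xi_n+\delta_n\alpha_n(1+o(1))-\delta_nh_n(\xi+o(1)).$$
By Lemma 2.5(i), (ii),
$$\xi\,(1+M_n(h))\to1. \tag{3.20}$$
Hence $\xi\neq0$ and $M_n(h)$ converges. $\square$

For power laws, the criteria take a simple form.

**Corollary 3.6.** *Let $0<r<2\eta$, $0<\lambda<2/L$, $0<h<1-k$, $0<d\le1$ and $s>0$. Let $\beta_n=\beta\in[0,1)$ and $\alpha_n=n^{-d}$, and start the iteration at a sufficiently large index.*

*(a) The steps $(r_n,\lambda_n,h_n)=(r,\lambda+n^{-s},h)$ are universal if and only if $s\ge d$.*

*(b) The steps $(r_n,\lambda_n,h_n)=(1+n^{-s})(r,\lambda,h)$ are universal if and only if $s>d/2$.*

*(c) If $s+d\le1$, the steps $r_n=\lambda_n=h_n=n^{-s}$ are universal if and only if $s\ge d$.*

*Proof.* In all three cases $\sum\delta_n\alpha_n=\infty$. The means $M_n$ of the sequence $n^{-u}$ therefore tend to $0$, $1$ or $\infty$ according as $u>d$, $u=d$ or $u<d$. Apply Theorem 3.5, noting that $\varepsilon_n'=\varepsilon_n''=0$ in (b). $\square$

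For $k=\rho=0$, $\beta=1/2$, $h=3/4$ and $s<d$, the parameters in (a) satisfy conditions 1–6 of Theorem 1.2. They are not universal, although all three steps converge.

**Corollary 3.7.** *In Theorem 3.3, let $\Theta=0$ and $\Lambda\neq\emptyset$. Then the limit is the fixed point of $P_\Lambda Q$ for every finite $\kappa$, and $\Lambda=\Gamma$ whenever $\Gamma\ne\emptyset$.*

*Proof.* We use the paramonotonicity argument of [24]. For $(p,b)\in Z$, write
$$0=w+u+Fp+\nabla f(p)+(I-S)p,\qquad w\in Ap,\quad u=b-\nabla f(p)\in N_Cp,$$
and do the same for $(p',b')\in Z$. Subtract the two equations and take the inner product with $p-p'$. The five resulting terms are nonnegative, so each vanishes. Hence $F$, $\nabla f$ and $I-S$ agree at $p$ and $p'$.

Since $\Theta=0$, both $A$ and $N_C$ are subdifferentials. The equality $\langle w-w',p-p'\rangle=0$ forces equality in the two subgradient inequalities between $p$ and $p'$, so $w\in Ap'$. Likewise $u\in N_Cp'$. Thus $(p',b)\in Z$.

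Consequently we may take $b=b^*$ and any $x\in\Lambda$ in (3.14), which gives $x^*=P_\Lambda Qx^*$. If $p\in\Gamma$, choose $w=-Fp$ and $b=0$. The same argument then shows that every $p'\in\Lambda$ belongs to $\Gamma$, and the reverse inclusion is immediate. $\square$

For example, let $C$ be bounded, let $C_1,C_2\subset C$ be nonempty closed convex sets, and take $\Theta=0$, $\varphi=0$, $F=I-P_{C_1}$ and $S=P_{C_2}$. With constant $\beta_n<1$ and $r_n=\lambda_n=h_n=\alpha_n=(n+1)^{-1/2}$, the iterates converge strongly to a minimizer over $C$ of
$$f+\tfrac12\operatorname{dist}(\cdot,C_1)^2+\tfrac12\operatorname{dist}(\cdot,C_2)^2.$$

**Remark 3.8.** Corollary 3.7 does not extend to every $\Theta$. In Step 4 of the proof of Theorem 3.5 with $g=0$, we have $\Gamma=\{0\}\times[-1,1]\times\{0\}$, whereas (3.20) gives the limit $(1/(1+\kappa),0,0)$. The dual term in (3.14) therefore does affect the limit. For general $\Theta$, Theorem 3.2 is the result that guarantees a common solution whenever one exists. When $\varepsilon_n'$ or $\varepsilon_n''$ changes sign infinitely often, we have proved only that the conditions of Theorem 3.2(b) are sufficient.
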